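# Optimal classification with an arbitrary precision matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Gaussian classes share a known precision matrix $\Omega$ with unit diagonal, and their means differ in features that are rare and weak. Fan, Jin and Yao found that when $\Omega$ is very sparse, the phase boundary for classification is that of white noise. We ask whether the off-diagonal entries can ever move the boundary upward, and which classifier is optimal when nothing is assumed about them.

We show that they cannot: among all precision matrices, the identity is least favorable. We also construct one classifier that achieves the optimal phase diagram of every individual $\Omega$. It is a maximum entropy fit tuned by a convex form of Higher Criticism (HC). Its Fisher separation is within a factor $O(\log^2 p)$ of the Bayes value, with no sparsity, coherence or eigenvalue condition. The same tuning rule makes the Lasso attain the white-noise boundary for every $\Omega$. In contrast, a single clique can defeat Innovated Thresholding at every threshold.

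The analysis has two main components. A convexity inequality makes HC a finite-sample lower confidence bound for Fisher's separation. An information inequality, applied one feature at a time, compares a convex program with the full posterior.

## 1. Introduction

We observe training vectors $X_i\sim N(Y_i\mu,\Sigma)$ in $\mathbb R^p$ with labels $Y_i\in\{-1,1\}$, $1\le i\le n$. We must predict the label of a new vector $X\sim N(Y\mu,\Sigma)$, where $Y=\pm1$ with equal probabilities. The precision matrix $\Omega=\Sigma^{-1}$ is known. After rescaling the features, it belongs to the class $\mathcal M_p$ of positive definite matrices with unit diagonal. A sufficient statistic for the training data is
$$Z=n^{-1/2}\sum_{i=1}^n Y_iX_i\sim N(b,\Sigma),\qquad b=\sqrt n\,\mu .$$

For rare and weak $b$, Fan, Jin and Yao [9] threshold $\Omega Z$ entry by entry, which they call Innovated Thresholding (IT), and choose the threshold by HC. Their theory places three restrictions on $\Omega$.

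- *Sparsity.* Each row has $p^{o(1)}$ nonzero entries.
- *Incoherence.* The off-diagonal entries are bounded in magnitude by a constant $a<1$.
- *Conditioning.* In part of the phase space, $\|\Sigma\|$ is bounded.

Under these restrictions the off-diagonals have no effect on the phase boundary. Without them, one might expect harm. The mean of $(\Omega Z)_j$ is $b_j+\sum_{k\ne j}\Omega_{jk}b_k$, and the second term can exceed the first by a power of $p$. Signals can also cancel, and features can be almost indistinguishable. This paper determines what happens over the whole of $\mathcal M_p$.

### 1.1. Fisher's separation

A weight vector $w$ defines the rule $\operatorname{sgn}(w'\Omega X)$. Given $b$ and the training data, its error is
$$\bar\Phi\big(\operatorname{Sep}(w)/\sqrt n\big),\qquad \operatorname{Sep}(w)=\frac{w'\Omega b}{\sqrt{w'\Omega w}}. \tag{1.1}$$
Here $\bar\Phi=1-\Phi$ is the standard normal tail, and $\operatorname{Sep}$ is Fisher's separation multiplied by $\sqrt n/2$. If $w=0$, we toss a coin and set $\operatorname{Sep}(w)=0$.

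It is convenient to whiten. Let $u_1,\dots,u_p$ be the columns of $\Omega^{1/2}$, which are unit vectors. Then
$$y:=\Omega^{1/2}Z=m+g,\qquad m=\sum_j b_ju_j,\qquad g\sim N(0,I_p). \tag{1.2}$$

### 1.2. Feature weights by projection

For a nonempty closed convex set $K\subset\mathbb R^p$, let $\Pi_K$ be the Euclidean projection onto $K$, and let $D_K(z)=\|z-\Pi_Kz\|$. We use the weights
$$\hat w_K=\Omega^{-1/2}(y-\Pi_Ky).$$
Three kinds of sets will appear.

- *Maximum entropy.* For $s>0$ and $t\in\mathbb R$, let
$$K_{s,t}=\Big\{v:\ \frac1p\sum_j e^{s\langle u_j,v\rangle}\le e^{st}\Big\}.$$
The weights satisfy $\hat w_j\propto\exp\{s[\Omega(Z-\hat w)]_j\}$. This is the stationarity equation of entropy-penalized least squares [8].
- *Lasso.* For $t>0$, let
$$K^{L}_t=\Big\{v:\ \max_j|\langle u_j,v\rangle|\le t,\ \ \sum_j\langle u_j,v\rangle=0\Big\}.$$
By the usual duality [22], $\hat w$ is the Lasso with an unpenalized common mean. That is, it minimizes $\frac12(Z-w)'\Omega(Z-w)+t\min_{x\in\mathbb R}\|w-x\mathbf 1\|_1$.
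- *Leading eigenvector.* Let $K_0=v_*^\perp$, where $v_*$ is a unit eigenvector for the largest eigenvalue of $\Omega$.

### 1.3. Tuning by higher criticism

Define
$$\operatorname{HC}(K)=D_K(y)-d(K),\qquad d(K)=E\,D_K(g).$$
The number $d(K)$ does not involve the data, and we treat it as known. It is the mean of a variable with variance at most one, so it is easy to simulate.

To explain the name, take $\Omega=I_p$ and $K=[-t,t]^p$. Then $D_K(y)^2=\sum_j(|Z_j|-t)_+^2$ and $\operatorname{HC}=(D_K^2-d^2)/(D_K+d)$. This is the excess of an exceedance statistic over its null value, divided by the square root of its size, as in [6, 7].

In [7, 9], the link between HC and Fisher's separation is obtained by computing both asymptotically. For the present functional it is an inequality with no asymptotics.

**Theorem 1.1.** *Fix any $\Omega\in\mathcal M_p$, $b\in\mathbb R^p$, $\alpha\in(0,1)$ and any finite list $\mathcal L$ of nonempty closed convex sets. With probability at least $1-\alpha$,*
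$$\operatorname{Sep}(\hat w_K)\ \ge\ \operatorname{HC}(K)-\sqrt{2\log(|\mathcal L|/\alpha)}\qquad\text{for all }K\in\mathcal L .$$

### 1.4. HC trained classifiers

Given a list, we choose the set with the largest HC score and classify with its weights. We study two lists.

- **HC-ME** uses $K_0$ and the sets $K_{s,t(s,i)}$, for $s\in p^{-1}\mathbb Z\cap(0,\log p]$ and $1\le i\le p$. Here $t(s,i)$ is a solution of $d(K_{s,t})=i$.
- **HC-Lasso** uses $K_0$ and the sets $K^L_t$, for integers $1\le t\le\log p$.

The solution $t(s,i)$ exists for every $s>0$. Indeed, $K_{s,t}=K_{s,0}+t\,\Omega^{-1/2}\mathbf 1$, and $d(K_{s,t})$ decreases continuously from $\infty$ to $0$ as $t$ runs over $\mathbb R$.

Each classifier solves polynomially many convex programs. Neither uses the number or the strength of the signals.

### 1.5. Asymptotic rare and weak model

As in [9], fix $\beta,\theta\in(0,1)$ and $r>0$, and put
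$$\varepsilon=p^{-\beta},\qquad \tau=\sqrt{2r\log p},\qquad n=p^\theta .$$
The $b_j$ are independent, equal to $\tau$ with probability $\varepsilon$ and to $0$ otherwise. From now on, errors are averaged over $b$ and the training data.

The white-noise theory is governed by the exponent
$$\delta=\delta(\beta,r)=\begin{cases}\beta-r,& r\le\beta/3,\\ (\beta+r)^2/(8r),&\beta/3<r<\beta,\\ \beta/2,& r\ge\beta.\end{cases}$$
In the rare and weak range $(1-\theta)/2<\beta<1-\theta$, the boundary of [9] is
$$\rho^*_\theta(\beta)=\begin{cases}\beta-(1-\theta)/2,&\beta\le 3(1-\theta)/4,\\ \big(\sqrt{1-\theta}-\sqrt{1-\theta-\beta}\big)^2,&\beta>3(1-\theta)/4.\end{cases}$$
In this range, $1-2\delta-\theta$ has the same sign as $r-\rho_\theta^*(\beta)$.

For general $\Omega$, our benchmark is the *Bayes separation* $S=S(\Omega,\varepsilon,\tau)$, defined by
$$S^2=E\big\|E(m\mid y)\big\|^2 .$$
By the Cauchy–Schwarz inequality, every trained weight vector has $E\operatorname{Sep}(w)\le S$. The posterior mean in this definition is a sum over $2^p$ configurations.

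### 1.6. Lower bound

The Bayes separation limits all classifiers, linear or not.

**Theorem 1.2.** *Fix $\beta,\theta\in(0,1)$ and $r>0$. There is a constant $C$ such that, for large $p$ and every $\Omega\in\mathcal M_p$, every trained classifier has error at least*
$$\frac12-\frac{C\,(S+\sqrt{\log p})\log p}{\sqrt n}.$$

### 1.7. HC-ME achieves the optimal phase diagram for every $\Omega$

The following is our main result.

**Theorem 1.3.** *Fix $\beta\in(0,1)$ and $r>0$. There are constants $c,C>0$ such that, for large $p$ and every $\Omega\in\mathcal M_p$ with $S\ge\log^5p$, the weights $\hat w$ of HC-ME satisfy*
$$P\Big(\operatorname{Sep}(\hat w)\ge \frac{c\,S}{\log^2p}\Big)\ge1-\frac{C}{\sqrt{\log p}} .$$

Along any sequence of precision matrices, the phase space therefore splits as follows.

- *Region of Impossibility.* If $S^2\ll n/\log^2p$, no classifier is asymptotically better than guessing.
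- *Region of Possibility.* If $S^2\gg n\log^4p$, the error of HC-ME tends to $0$.

Since $S$ does not depend on $\theta$, the two theorems also give a statement that does not mention $S$.

**Corollary 1.1.** *Let $\Omega_p\in\mathcal M_p$ be any sequence. Suppose some sequence of classifiers has errors with $\limsup$ below $1/2$ at $(\beta,r,\theta)$. Then the error of HC-ME tends to $0$ at $(\beta,r,\theta')$, for every $\theta'\in(0,\theta)$.*

### 1.8. The off-diagonals never hurt

**Theorem 1.4.** *Fix $\beta\in(0,1)$ and $r>0$. Uniformly over $\Omega\in\mathcal M_p$,*
$$p^{1-2\delta-o(1)}\ \le\ S^2\ \le\ \|\Omega\|\,p^{1-2\delta+o(1)} .$$

Theorems 1.2–1.4 together answer our question.

**Corollary 1.2.** *Let $(1-\theta)/2<\beta<1-\theta$.*

*(a) If $r>\rho_\theta^*(\beta)$, the error of HC-ME tends to $0$ uniformly over all $\Omega\in\mathcal M_p$.*

*(b) If $r<\rho_\theta^*(\beta)$ and $\|\Omega\|=p^{o(1)}$, every classifier has error at least $1/2-o(1)$.*

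The off-diagonals can help. If $\Omega=(1-a)I_p+a\mathbf 1\mathbf 1'$ with fixed $a\in(0,1)$, then $S\ge\|Em\|\ge\sqrt a\,p\varepsilon\tau$, and classification is possible for every $r>0$.

**Remark.** If the graph of $\Omega$ has chromatic number $\chi$, then $\|\Omega\|\le\chi$, because the $u_j$ within a color class are orthonormal. So the boundary is exactly $\rho_\theta^*$ whenever $\chi=p^{o(1)}$. This relaxation of the degree condition was suggested without proof in [9, Section 1.12].

### 1.9. Comparison with the Lasso and IT

How to tune the Lasso in this regime is raised as an open problem in [9, Section 1.4]. HC tunes it well enough to reach the white-noise boundary, with no condition on the design.

**Theorem 1.5.** *Fix $\beta\in(0,1)$ and $r>0$ with $\delta<1/2$. Uniformly over $\Omega\in\mathcal M_p$, the weights of HC-Lasso satisfy $\operatorname{Sep}(\hat w)\ge p^{1/2-\delta-o(1)}$ with probability tending to one. In particular, Corollary 1.2(a) also holds for HC-Lasso.*

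IT has no such guarantee, even when only the sparsity condition is dropped.

**Theorem 1.6.** *Fix $(1-\theta)/2<\beta<1-\theta$, $r>0$ and $a\in(0,1)$. There are $\Omega\in\mathcal M_p$ with $\max_{j\ne k}|\Omega_{jk}|\le a$ and $\|\Sigma\|\le1/(1-a)$ for which the following holds. The classifier with the IT weights*
$$w_j=\operatorname{sgn}\big((\Omega Z)_j\big)\,1\{|(\Omega Z)_j|\ge t\}$$
*has error tending to $1/2$, however $t$ is chosen from $b$ and the training data.*

### 1.10. Comparison with earlier work

For $\Omega=I_p$, the phase diagram is due to Donoho and Jin [7], Jin [16], and Ingster, Pouet and Tsybakov [14]. The closest work to ours is [9]. Huang, Jin and Yao [13] combine the classifier of [9] with a new estimator of $\Omega$. They note in their Section 2.4 that no optimal procedure was known for polynomially many nonzeros per row, even with $\Omega$ given. Theorem 1.3 covers that case, and also dense and arbitrarily ill-conditioned matrices.

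Moryoussef and Kipnis [17] extend HC feature selection in another direction, to many classes. The optimality theory for sparse discriminant analysis [4] concerns a regime in which $\Omega\mu$ can be estimated consistently. For the related detection problem, the white-noise boundary has been extended to decaying correlations [12], weakly correlated designs [1] and random designs [15].

Several of our ingredients have precedents. Variants of HC built on thresholded sums of squares appear in [24]. Lemma 2.2 is in the spirit of the mean-field approximation, whose accuracy in linear regression is established in [18] under conditions on the design. Infimal convolution is the standard dual tool for transport inequalities [2]. Šidák's inequality is combined with concentration in [19] to bound the distance from a Gaussian vector to an intersection of slabs, as we do in Lemma 2.4. Gerber, Han and Polyanskiy [10] turn classifiers into tests, whereas Theorem 1.1 turns a test statistic into a classifier.

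### 1.11. Summary and possible extensions

For known $\Omega$, none of the three restrictions is needed to classify above $\rho_\theta^*$. Moreover, convex optimization loses nothing to the Bayes rule at the level of phase diagrams.

We do not treat unknown $\Omega$ or unequal signal strengths, and we have not optimized the logarithmic factors. We do not claim that the Lasso attains the Bayes separation for every $\Omega$.

### 1.12. Content

Section 2 introduces the ideal HC and compares it with the Bayes separation. Section 3 controls the fluctuation of the HC functional and completes the proofs.

### 1.13. Notation and standard tools

Below, $\beta$ is fixed, $r$ lies in a compact subset of $(0,\infty)$, and $p$ is large. Constants $c,C>0$ and all $o(1)$ terms are uniform in such $r$ and in $\Omega\in\mathcal M_p$. We write $\mathrm{KL}$ for relative entropy, $I(\cdot\,;\cdot)$ for mutual information, $\phi$ for the standard normal density, and $g_1$ for an $N(0,1)$ variable independent of $b$. We use the following facts.

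- **(T1)** *Gaussian concentration* [3]. If $f$ is 1-Lipschitz, then $\operatorname{Var}f(g)\le1$, and each tail of $f(g)-Ef(g)$ beyond $x\ge0$ has probability at most $e^{-x^2/2}$.
- **(T2)** *Talagrand's inequality* [21]. A random vector $z$ can be coupled with a standard Gaussian vector $g$ so that $E\|z-g\|^2\le2\,\mathrm{KL}(z\,\|\,g)$.
- **(T3)** *Šidák's inequality* [20]. For a centered Gaussian vector $\xi$, $P(\max_j|\xi_j|\le t)\ge\prod_jP(|\xi_j|\le t)$.
- **(T4)** *The I-MMSE identity* [11]. For bounded $\xi$ independent of $g$, the derivative of $I(\xi;\sqrt x\,\xi+g)$ in $x$ is $\frac12E\|\xi-E(\xi\mid\sqrt x\,\xi+g)\|^2$, and it is nonincreasing.
- **(T5)** *The Donsker–Varadhan inequality* [5]. If $f$ is $P$-integrable, then $\log E_Qe^{f}\ge E_Pf-\mathrm{KL}(P\|Q)$.
- **(T6)** *The matrix Chernoff bound* [23, Theorem 5.1.1]. For independent $p\times p$ matrices with $0\preceq M_j\preceq xI_p$, we have $E\|\sum M_j\|\le2\|\sum EM_j\|+x\log p$.
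- **(T7)** *A consequence of the Berry–Esseen theorem.* A sum of independent variables bounded by $\tau$, with total variance $\sigma^2$, falls in any given interval of length $x$ with probability at most $C(x+\tau)/\sigma$.

## 2. Bayes separation and ideal HC

The nonstochastic counterpart of the HC functional is the *ideal HC*,
$$\widetilde{\operatorname{HC}}(K)=\sqrt{E\,D_K(y)^2}-d(K).$$
We show that its maximum over the maximum entropy sets agrees with $S$ up to a logarithmic factor.

### 2.1. Information identities and proof of Theorem 1.4

Let $L(z)=E\exp\{\langle z,m\rangle-\|m\|^2/2\}$ be the density of $y$ with respect to $N(0,I_p)$. Then
$$\nabla\log L(z)=E(m\mid y=z),\qquad\nabla^2\log L(z)=\operatorname{Cov}(m\mid y=z).$$
Put $H=\mathrm{KL}(y\|g)=\frac12E\|m\|^2-I(b;y)$. Regard $H$ and $S$ as functions of $\tau$, with $\varepsilon$ and $\Omega$ fixed. By (T4), $S/\tau$ is nondecreasing, and
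$$\tau\,\frac{dH}{d\tau}=S^2,\qquad\text{so that}\qquad 2H\le S^2 . \tag{2.1}$$

Let $\kappa=\mathrm{KL}(b_1+g_1\|g_1)$ and $\iota=E[E(b_1\mid b_1+g_1)^2]$ be the one-dimensional versions of $H$ and $S^2$. Put $t^*=\min\{2,(\beta+r)/(2r)\}\,\tau$. As in [9, (2.11)], Mills' ratio shows that for $t,t'=t^*+O(1)$,
$$\frac{[\varepsilon\bar\Phi(t'-\tau)]^2}{\bar\Phi(t)+\varepsilon\bar\Phi(t'-\tau)}=p^{-2\delta+o(1)} . \tag{2.2}$$

**Lemma 2.1.** *We have $\kappa\ge p^{-2\delta-o(1)}$ and $\iota\le p^{-2\delta+o(1)}$. In particular, since $\delta<\beta$, we have $\varepsilon^2\tau^2\le\kappa/2$.*

*Proof.* Relative entropy dominates squared Hellinger distance, so
$$\kappa\ge\Big(\sqrt{P(b_1+g_1>t^*)}-\sqrt{\bar\Phi(t^*)}\Big)^2 .$$
The two probabilities differ by $(1-o(1))\,\varepsilon\bar\Phi(t^*-\tau)$, and the first bound follows from (2.2).

For $\alpha\in[0,1]$, the posterior probability of $b_1=\tau$ given $b_1+g_1=z$ is at most $(2\varepsilon e^{\tau z-\tau^2/2})^\alpha$. Hence
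$$\iota=E\big[b_1E(b_1\mid b_1+g_1)\big]\le2\tau^2p^{-(1+\alpha)(\beta-\alpha r)} .$$
The maximum of $(1+\alpha)(\beta-\alpha r)$ over $[0,1]$ is $2\delta$. ∎

Let $b_{-j}$ denote $b$ without its $j$th entry. Given $b_{-j}$, the statistic $b_j+\langle u_j,g\rangle$ is sufficient for $b_j$. Together with independence, this gives
$$I(b_j;y)\le I(b_j;y\mid b_{-j})=\tfrac12\varepsilon\tau^2-\kappa,\qquad E\|m\|^2\ge p\varepsilon(1-\varepsilon)\tau^2 . \tag{2.3}$$

*Proof of Theorem 1.4.* By the chain rule and independence, $I(b;y)\le\sum_jI(b_j;y\mid b_{-j})$. So (2.1), (2.3) and Lemma 2.1 give
$$S^2\ge2H\ge2p\kappa-p\varepsilon^2\tau^2\ge p\kappa .$$
In the other direction, Jensen's inequality gives
$$S^2\le\|\Omega\|\sum_jE\big[E(b_j\mid y)^2\big]\le\|\Omega\|\sum_jE\big[E(b_j\mid y,b_{-j})^2\big]=\|\Omega\|\,p\iota .$$
Lemma 2.1 completes the proof. ∎

### 2.2. An information inequality

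The sets $K_{\tau,t}$ are the nonempty sublevel sets of the convex function
$$\ell(v)=\varepsilon\sum_j\big(e^{\tau\langle u_j,v\rangle-\tau^2/2}-1\big).$$
It satisfies $\ell\ge-p$ and $E\ell(g)=0$. The next two lemmas show that when signals are present, a short displacement of $y$ cannot bring the mean of $\ell$ back to zero. Define
$$A=E\|m\|^2-\tfrac12p\varepsilon\tau^2-\sum_jI(b_j;y).$$

**Lemma 2.2.** *For every measurable $h:\mathbb R^p\to\mathbb R^p$ with $E\|h(y)\|^2<\infty$,*
$$E\,\ell\big(y-h(y)\big)\ \ge\ A-S\sqrt{E\|h(y)\|^2}.$$

*Proof.* Let $f_j(x,y)=x\langle u_j,y-h(y)\rangle-x^2/2$, and let $b_j'$ be a copy of $b_j$ independent of $y$. The $j$th term of $E\ell(y-h(y))$ equals $Ee^{f_j(b_j',y)}-1$.

Apply $x-1\ge\log x$. Then apply (T5), with $P$ the joint law of $(b_j,y)$ and $Q$ the product of its marginals. This gives
$$Ee^{f_j(b_j',y)}-1\ge Ef_j(b_j,y)-I(b_j;y).$$
Since $E\langle m,y\rangle=E\|m\|^2$, the right-hand sides sum to $A-E\langle m,h(y)\rangle$. Finally,
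$$E\langle m,h(y)\rangle=E\langle E(m\mid y),h(y)\rangle\le S\sqrt{E\|h(y)\|^2}. \qquad ∎$$

**Lemma 2.3.** *We have $0<A\le S^2$ and $A\ge cS^2/\log p-1$.*

*Proof.* By (2.3) and Lemma 2.1,
$$A\ge p\kappa-p\varepsilon^2\tau^2\ge p\kappa/2>0 . \tag{2.4}$$

*Step 1: a leave-one-out formula.* Let $y_{-j}=y-b_ju_j$, and let $L_j$ be its density with respect to $N(0,I_p)$. Given $b_j=x$, the corresponding density of $y$ at $z$ is $L_j(z-xu_j)\,e^{x\langle u_j,z\rangle-x^2/2}$. Therefore
$$I(b_j;y)=E\log L_j(y_{-j})+E\big[b_j\langle u_j,y\rangle-b_j^2/2\big]-E\log L(y).$$
Introduce the smooth convex function
$$\psi(x)=\sum_jE\log L(y_{-j}+xu_j),$$
and put $B=\varepsilon[\psi(\tau)-\psi(0)]$. Summing over $j$ gives
$$A=\sum_j\big[E\log L(y)-E\log L_j(y_{-j})\big]=B-\sum_j\mathrm{KL}(y_{-j}\|y).$$

The vectors $y_{-j}$ and $y$ arise from $g$ and $g+b_ju_j$ by adding the same independent vector. Hence $\mathrm{KL}(y_{-j}\|y)\le\mathrm{KL}(g_1\|b_1+g_1)$.

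The likelihood ratio of $b_1+g_1$ to $g_1$ is at least $1-\varepsilon\ge1/2$. For $x\ge1/2$, comparing second derivatives gives $x-1-\log x\le2(x\log x-x+1)$. Thus $\mathrm{KL}(g_1\|b_1+g_1)\le2\kappa$. With (2.4), we obtain
$$A\le B\le A+2p\kappa\le5A . \tag{2.5}$$

*Step 2: the derivatives of $\psi$.* The formula for $\nabla\log L$ gives
$$\varepsilon\tau\psi'(\tau)=E\langle m,E(m\mid y)\rangle=S^2$$
and
$$(1-\varepsilon)\psi'(0)+\varepsilon\psi'(\tau)=\Big\langle\sum_ju_j,\,Em\Big\rangle\ge0 .$$
By convexity, the first identity implies $B\le S^2$, and so $A\le S^2$. The second implies $\psi'(0)\ge-2\varepsilon\psi'(\tau)$.

*Step 3: $\psi''$ cannot increase abruptly.* In the $j$th term of $\psi''$, condition on $\langle u_j,g\rangle$. Since $\|m\|\le p\tau$, the formula for $\nabla^2\log L$ yields
$$\psi''(x)=\int q(z)\phi(z-x)\,dz\qquad\text{for some function }0\le q\le p^3\tau^2 .$$
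Let $\eta=1/(3\sqrt{\log p})$. For $z-x\le1/\eta$, we have $\phi(z-x)\le3\phi(z-x+\eta)$. The remaining values of $z$ contribute at most $p^3\tau^2\bar\Phi(1/\eta)\le1$. So $\psi''(x)\le3\psi''(x-\eta)+1$.

Integrating over $[\tau-\eta,\tau]$ and using $2\eta\le\tau$, we get
$$\psi'(\tau)-\psi'(0)\le4\int_0^{\tau-\eta}\psi''(x)\,dx+1 .$$
Consequently,
$$\begin{aligned}\psi(\tau)-\psi(0)&=\tau\psi'(0)+\int_0^\tau(\tau-x)\psi''(x)\,dx\\
&\ge\tau\psi'(0)+\frac\eta4\big[\psi'(\tau)-\psi'(0)-1\big]\\
&\ge\Big(\frac\eta4-2\varepsilon\tau\Big)\psi'(\tau)-1 .\end{aligned}$$
Multiplying by $\varepsilon$ gives $B\ge cS^2/\log p-1$. Now apply (2.5). ∎

### 2.3. Relationship between ideal HC and Bayes separation

**Theorem 2.1.** *Let $\Omega\in\mathcal M_p$.*

*(a) Every nonempty closed convex $K$ satisfies $\widetilde{\operatorname{HC}}(K)\le\sqrt{2H}+1\le S+1$.*

*(b) For some $1\le i\le p$,*
$$\widetilde{\operatorname{HC}}\big(K_{\tau,t(\tau,i)}\big)\ge \frac{cS}{\log p}-C\sqrt{\log p}.$$

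Thus the phase boundary of a given $\Omega$ can be located by simulating convex programs.

*Proof.* The function $D_K$ is 1-Lipschitz. By (T2), Minkowski's inequality and (T1),
$$\sqrt{ED_K(y)^2}\le\sqrt{ED_K(g)^2}+\sqrt{2H}\le d(K)+1+\sqrt{2H}.$$
With (2.1), this proves (a).

Part (b) is trivial with $i=1$ when $S<1$, so assume $S\ge1$. Write $K_{(i)}=K_{\tau,t(\tau,i)}=\{\ell\le x_i\}$, so that $d(K_{(i)})=i$. Let $\lambda=A/S^2$, which lies in $(0,1]$, and define
$$G(z)=\min_{h\in\mathbb R^p}\big\{\|h\|^2+2\lambda\,\ell(z-h)\big\}.$$
The minimizer $h(z)$ is the residual of a proximal map, so it is 1-Lipschitz.

*With signal.* Put $x^2=E\|h(y)\|^2$ with $x\ge0$. Lemma 2.2 gives
$$EG(y)\ge x^2+2\lambda(A-Sx)\ge2\lambda A-\lambda^2S^2=A^2/S^2 .$$
Taking $h=y-\Pi_{K_{(i)}}y$ in the definition of $G$, we conclude that
$$E\,D_{K_{(i)}}(y)^2\ge A^2/S^2-2\lambda x_i\qquad\text{for every }i. \tag{2.6}$$

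*Without signal.* The minimizer satisfies $h(z)=\lambda\nabla\ell(z-h(z))$. By convexity of $\ell$,
$$F(z):=\|h(z)\|^2+\lambda\,\ell\big(z-h(z)\big)\le\lambda\,\ell(z).$$
Hence $EF(g)\le0$, while $F\ge-p$ everywhere.

Let $\mathcal E$ be the set of $z$ with $D_{K_{(i)}}(z)\ge i-3\sqrt{\log p}$ for all $i\le p$. By (T1), $P(g\notin\mathcal E)\le p^{-3}$, so $E[F(g);\,g\in\mathcal E]\le p^{-2}$. There is therefore a point $z_0\in\mathcal E$ with $F(z_0)\le1$.

*Choice of $i$.* Put $d_0=\|h(z_0)\|$, so that $d_0^2\le p+1$. Take $i=\lfloor d_0+3\sqrt{\log p}\rfloor+1\le p$. Since $z_0\in\mathcal E$, we have $D_{K_{(i)}}(z_0)>d_0$, and so $z_0-h(z_0)\notin K_{(i)}$. It follows that
$$\lambda x_i<\lambda\,\ell\big(z_0-h(z_0)\big)\le1-d_0^2 .$$
Substituting in (2.6),
$$\sqrt{E\,D_{K_{(i)}}(y)^2}\ \ge\ \sqrt{A^2/S^2+2d_0^2}-\sqrt2\ \ge\ d_0+\frac{A}{\sqrt2\,S}-\sqrt2 .$$
Subtract $i\le d_0+3\sqrt{\log p}+1$ and apply Lemma 2.3. ∎

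### 2.4. Ideal HC for the Lasso

**Lemma 2.4.** *Let $\Omega\in\mathcal M_p$, $t\ge1$ and $K=K^L_t$. Put*
$$N_0=1+8p\bar\Phi(t),\qquad N_1=\tfrac14\,p\varepsilon\,\bar\Phi(t+3-\tau).$$
*Then $ED_K(g)^2\le N_0$ and $ED_K(y)^2-ED_K(g)^2\ge N_1$. Consequently,*
$$\widetilde{\operatorname{HC}}(K)\ge \frac{N_1}{2\sqrt{N_0+N_1}}.$$

*Proof.* Let $\gamma$ be the standard Gaussian measure on the hyperplane $(\sum_ju_j)^\perp$. Under $\gamma$, each $\langle u_j,\cdot\rangle$ has variance at most one. By (T3),
$$\gamma(K)\ge(1-2\bar\Phi(t))^p\ge e^{-4p\bar\Phi(t)} .$$
Apply (T2) to $\gamma$ conditioned on $K$. The mean squared distance to $K$ under $\gamma$ is then at most $2\log(1/\gamma(K))\le8p\bar\Phi(t)$. The normal direction adds $1$, which proves the first bound.

For the second bound, let $z=g+\alpha m$ with $0\le\alpha\le1$. Since $\sum_j\langle u_j,\Pi_Kz\rangle=0$,
$$\frac12\frac{d}{d\alpha}ED_K(z)^2=E\langle z-\Pi_Kz,m\rangle=\alpha E\|m\|^2-\sum_jE\big[(b_j-\varepsilon\tau)\langle u_j,\Pi_Kz\rangle\big]. \tag{2.7}$$
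Put $\zeta_j=\langle u_j,g\rangle+\alpha b_j$. The vector $z-\zeta_ju_j$ is independent of $(\zeta_j,b_j)$, and the law of this pair does not depend on $j$. Define
$$R(x)=\frac1p\sum_jE\big\langle u_j,\ \Pi_K(z-\zeta_ju_j+xu_j)\big\rangle .$$
Projections are monotone and nonexpansive, so $0\le R'\le1$ almost everywhere. The two constraints defining $K$ give $R\le t$ and $ER(\zeta_1)=0$. Hence $R(0)\ge-E|\zeta_1|\ge-1$, and
$$\int_0^{t+2}\big(1-R'(x)\big)\,dx\ge1 . \tag{2.8}$$

The sum in (2.7) equals $p\varepsilon(1-\varepsilon)\tau\,E[R(g_1+\alpha\tau)-R(g_1)]$. By (2.3), the right-hand side of (2.7) is therefore at least
$$p\varepsilon(1-\varepsilon)\tau\int\big(1-R'(x)\big)\big[\Phi(x)-\Phi(x-\alpha\tau)\big]\,dx,$$
which is nonnegative for every $\alpha$.

The factor in square brackets is unimodal in $x$. For $\alpha\ge1-1/\tau$, it is at least $\frac14\bar\Phi(t+3-\tau)$ at both $x=0$ and $x=t+2$, and hence in between. Use (2.8) and integrate over these $\alpha$ to obtain the second bound.

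The last claim follows because $d(K)^2\le ED_K(g)^2$ and $\sqrt{x+N_1}-\sqrt x$ decreases in $x$. ∎

## 3. Classification by HC

### 3.1. Stochastic control of the HC functional

When $\Omega$ has a large eigenvalue, $D_K(y)$ need not concentrate. The set $K_0$ is included in the lists to cover this case.

**Lemma 3.1.** *Suppose $K$ is closed and convex, and $\widetilde{\operatorname{HC}}(K)\ge W\ge\log^3p$. Then, with probability at least $1-C/\sqrt{\log p}$,*
$$\max\{\operatorname{HC}(K),\operatorname{HC}(K_0)\}\ge W/\log p .$$

*Proof.* Let $\sigma^2=\varepsilon\tau^2\|\Omega\|$, and note that $\sum_ju_ju_j'=\Omega$.

First suppose $\sigma>W/\sqrt{\log p}$. The variable $\langle v_*,m\rangle=\sum_jb_j\langle v_*,u_j\rangle$ has variance $(1-\varepsilon)\sigma^2$. Applying (T7) conditionally on $g$,
$$P\big(|\langle v_*,y\rangle|\le W/\log p+1\big)\le C/\sqrt{\log p}.$$
The claim follows, since $\operatorname{HC}(K_0)\ge|\langle v_*,y\rangle|-1$.

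Now suppose $\sigma\le W/\sqrt{\log p}$. The function $f(v)=ED_K(g+v)$ is smooth, convex and 1-Lipschitz. Let $m^{(j)}$ be $m$ with $b_j$ replaced by an independent copy. The Efron–Stein inequality [3, Theorem 3.1], convexity and (T6) give, in turn,
$$\begin{aligned}\operatorname{Var}f(m)&\le\sum_jE\big(f(m)-f(m^{(j)})\big)_+^2\\
&\le E\sum_j(b_j^2+\varepsilon\tau^2)\langle\nabla f(m),u_j\rangle^2\\
&\le E\Big\|\sum_jb_j^2u_ju_j'\Big\|+\sigma^2\le3\sigma^2+\tau^2\log p .\end{aligned}$$
By (T1), $\operatorname{Var}D_K(y)\le1+\operatorname{Var}f(m)\le CW^2/\log p$. Hence
$$E\operatorname{HC}(K)\ge W-\sqrt{\operatorname{Var}D_K(y)}\ge3W/4 .$$
By Chebyshev's inequality, $\operatorname{HC}(K)\ge W/2$ with probability at least $1-C/\log p$. ∎

### 3.2. Proof of Theorem 1.1

If $y\in K$, then $\operatorname{Sep}(\hat w_K)=0\ge\operatorname{HC}(K)$. Otherwise,
$$\operatorname{Sep}(\hat w_K)=\frac{\langle y-\Pi_Ky,\ m\rangle}{\|y-\Pi_Ky\|}=\langle\nabla D_K(y),\,m\rangle .$$
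Since $D_K$ is convex and $y-m=g$,
$$\operatorname{Sep}(\hat w_K)\ge D_K(y)-D_K(g)=\operatorname{HC}(K)-\big[D_K(g)-d(K)\big].$$
Apply (T1) and a union bound over $\mathcal L$. ∎

### 3.3. Proof of Theorems 1.3 and 1.5

For Theorem 1.3, choose the grid point $s\in[\tau,\tau+1/p)$. Apply Theorem 2.1(b) to the model with signal strength $s$, whose Bayes separation is at least $S$. Changing the strength from $s$ back to $\tau$ moves $m$ by at most $1$, and so changes the ideal HC of any set by at most $1$. Thus, when $S\ge\log^5p$, the list of HC-ME contains a set $K$ with
$$\widetilde{\operatorname{HC}}(K)\ge cS/\log p\ge\log^3p .$$
By Lemma 3.1, the largest HC score in the list is at least $cS/\log^2p$, with probability at least $1-C/\sqrt{\log p}$.

The list has at most $p^3$ members. By Theorem 1.1 with $\alpha=1/p$, the separation of the chosen weights falls short of this score by at most $\sqrt{8\log p}$, except with probability $1/p$. This proves Theorem 1.3.

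For Theorem 1.5, take $t=\lceil t^*\rceil$. Since $\delta<1/2$, (2.2) shows that $N_1\to\infty$. Lemma 2.4 and (2.2) then give $\widetilde{\operatorname{HC}}(K^L_t)\ge p^{1/2-\delta-o(1)}$. Apply Lemma 3.1 and Theorem 1.1 as above. The statement about the error follows from (1.1). ∎

### 3.4. Proof of Theorem 1.2

Let $P_\pm$ be the law of $(y,\Omega^{1/2}X)$ given $Y=\pm1$. Let $Q$ be the law of $y$ paired with an independent $N(0,I_p)$ vector, and put $\tau_+=\tau\sqrt{1+1/n}$.

Under $P_\pm$, an orthogonal change of variables turns the pair into $(\tau_+/\tau)m+g$ and an independent standard Gaussian vector. The chain rule for relative entropy therefore gives
$$\mathrm{KL}(P_\pm\|Q)=H(\tau_+)-H(\tau).$$

Combining the two parts of Theorem 2.1 shows that $S^2\le C(H+\log p)\log^2p$ at every signal strength in $[\tau,\tau_+]$. By (2.1), the derivative of $\log(H+\log p)$ with respect to $\log\tau$ is at most $C\log^2p$ on this interval. Since $\log(\tau_+/\tau)\le1/(2n)$ and $2H\le S^2$,
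$$H(\tau_+)-H(\tau)\le\frac{C\,(S^2+\log p)\log^2p}{n}.$$

By sufficiency of $y$, every classifier has error at least $\frac12\big(1-\mathrm{TV}(P_+,P_-)\big)$, where $\mathrm{TV}$ is total variation distance. The triangle inequality through $Q$ and Pinsker's inequality complete the proof. ∎

### 3.5. Proof of Theorem 1.6

Let $N$ be an even integer with $N\sim p^{\beta+\theta/2}$, so that $N=o(p)$. Let $\omega\in\{\pm1\}^N$ have sum zero. Take $\Omega$ to be block diagonal, with blocks $(1-a)I_N+a\,\omega\omega'$ and $I_{p-N}$. It satisfies the stated bounds.

Put $U=\sum_{j\le N}\omega_jb_j$, which has mean zero and variance $p^{\theta/2+o(1)}$. With independent standard normal variables $\xi_0,\dots,\xi_N$, we may write
$$(\Omega Z)_j=(1-a)b_j+\sqrt{1-a}\,\xi_j+\omega_jT\quad(j\le N),\qquad T=aU+\sqrt a\,\xi_0 .$$
By Chebyshev's inequality, (T7) and the Gaussian tail bound, the following hold with probability tending to one:

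- $|U|\le p^{\theta/3}$, $|T|\ge3\log p$ and $\|b\|_1\le2p\varepsilon\tau$;
- $|(\Omega Z)_j-\omega_jT|<\log p$ for all $j\le N$;
- $|(\Omega Z)_j|<\log p$ for all $j>N$.

Work on this event. For any threshold $t$, let $J$ be the number of selected features among the first $N$. Each of them has weight $\omega_j\operatorname{sgn}T$. Therefore
$$w'\Omega w\ge aJ^2,\qquad |w'\Omega b|\le\sum_j|w_j|b_j+aJ|U| .$$
If $t\le\log p$, then $J=N$. If $t>\log p$, no feature outside the block is selected, so $\sum_j|w_j|b_j\le\tau J$. In both cases,
$$|\operatorname{Sep}(w)|\le a^{-1/2}\max\{2p\varepsilon\tau/N,\ \tau\}+p^{\theta/3}.$$
Here $p\varepsilon/N\sim p^{1-2\beta-\theta/2}$ and $1-2\beta<\theta$. So $\operatorname{Sep}(w)=o(\sqrt n)$ uniformly in $t$, and by (1.1) the error tends to $1/2$. ∎
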